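# DuelMPC: Context-Aware Control from One Scenario Comparison per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model can bring context into Model Predictive Control (MPC) by weighting a library of disturbance scenarios and passing the blend to the controller. InstructMPC trains these weights by Direct Preference Optimization (DPO), on labels saying which of two scenarios came closer to the realized disturbance. Its sublinear regret bound, however, concerns a different loss that reads the disturbances themselves. We ask what the labels alone can teach. For linear-quadratic control, no rule can guarantee an excess cost below twice that of the best scenario selector, so linear regret is unavoidable. We propose DuelMPC, which reads one label per step. Up to an additive $O(\sqrt{T\log T})$, it attains the optimal factor $2$ for plants with at most two inputs, and the factor $5/2$ for every plant. In contrast, DPO can lose a factor $N/4$ with $N$ scenarios, and the best factor for objectives that use only win rates is exactly $3+2\sqrt2$.

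## I. Introduction

The performance of MPC depends on its disturbance forecasts, and useful information about disturbances often arrives as text. Wu, Ai and Li [1] exploit this in InstructMPC. Their Language-to-Distribution (L2D) module turns a context into a distribution over stored scenarios, and MPC plans against the weighted average of those scenarios.

Two training signals appear in [1]. The $O(\sqrt{T\log T})$ regret bound uses a quadratic loss in the realized disturbances. The experiments use DPO [2] on records of the form "scenario $i$ was closer than scenario $j$." The second signal is also the kind that a human operator could supply. It is much weaker than the first: it has no magnitudes, and it never evaluates the blend that the controller actually used. This leads to our question:

*How good a controller can be trained from scenario comparisons alone?*

*a) Control with predictions:* The cost of forecast errors in linear-quadratic control is known exactly [3], [4], and a controller can learn how far to trust a forecaster [5]. These works observe the disturbances. The general bound in [1] allows other losses, but contains a loss discrepancy term that is not estimated for preference losses.

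*b) Distortion of preference aggregation:* Fitting a reward to heterogeneous preferences reproduces the Borda order [6]. Nash learning [7] instead computes a maximal lottery [8]. Gölz, Haghtalab and Yang [9] compare the two under Bradley–Terry noise.

Our labels are closer to metric voting [10], with disturbances as voters and scenarios as candidates. For the sum of distances, rules based on win rates cannot beat the factor $3$ [11], and maximal lotteries attain it [12]. Recent work lowers this factor using fuller rankings [13] or treats percentile costs [14]. Anshelevich and Zhu [15] exploit known candidate positions, but need each voter's top choice. The control problem differs in that costs are squared, the output is a blend, and each disturbance in an arbitrary sequence yields a single comparison.

We measure cost in excess of the offline optimum. Our contributions are as follows.

1. **DuelMPC framework.** We construct a pairwise loss that uses the positions of the scenarios. With one label per step, it guarantees the factor $5/2$ for every plant and library. The factor is $2$ if the plant has at most two inputs, which is the input count in both applications of [1], or if the library has no obtuse triangle (Theorem IV.1).
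2. **Optimality.** No rule beats $2$, even with all labels (Theorem IV.2). One label per step attains $2$ for every plant if the learner may also select the input coordinate being compared (Corollary IV.1).
3. **Limits of standard objectives.** DPO can lose a factor $N/4$ at every temperature (Proposition V.1). The best factor obtainable from win rates without positions is exactly $3+2\sqrt2\approx5.83$, and maximal lotteries attain it (Theorem V.1).

## II. Preliminaries and Problem Formulation

Write $[T]=\{0,\dots,T-1\}$. The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad \|w_t\|\le W,$$
where $(A,B)$ is stabilizable and $B\ne0$. The cost is
$$J=\sum_{t\in[T]}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T,$$
where $Q,R\succ0$ and $P\succ0$ solves the discrete algebraic Riccati equation. Let $J^\star$ be the minimum cost when all disturbances are known in advance. Put
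$$U=(R+B^\top PB)^{-1/2}B^\top,\qquad F=A-U^\top UPA,$$
and fix $C>0$ and $\rho\in(0,1)$ with $\|F^j\|\le C\rho^j$ for all $j\ge0$.

### A. Model Predictive Control

Let $k$ be the horizon and $\mathcal T=\min\{t+k-1,T-1\}$. Given a forecast $\hat w_{t:\mathcal T|t}$, MPC minimizes the predicted cost over this window, with terminal matrix $P$, and applies the first input. The forecast matters only through the linear map
$$M_tv=\sum_{\tau=t}^{\mathcal T}U(F^\top)^{\tau-t}Pv_\tau\in\mathbb R^m.$$
Define
$$\zeta_t=M_tw_{t:\mathcal T},\qquad y_t=M_t\hat w_{t:\mathcal T|t},\qquad e_t=\sum_{\tau=\mathcal T+1}^{T-1}U(F^\top)^{\tau-t}Pw_\tau .$$

**Lemma 1** ([3, Theorem 3.2] and [4, Lemma 13], as combined in [1]). *For any forecasts, the cost of MPC satisfies $J-J^\star=\sum_{t\in[T]}\|\zeta_t+e_t-y_t\|^2$.*

Let $\Gamma=C\|U\|\|P\|W/(1-\rho)$. If the forecast entries have norm at most $W$, then $\|\zeta_t\|,\|y_t\|\le\Gamma$ and $\|e_t\|\le\Gamma\rho^k$. Hence
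$$\Big|J-J^\star-\sum_t\|\zeta_t-y_t\|^2\Big|\le5\Gamma^2T\rho^k.\tag{1}$$

### B. Contextual MPC with Preference Fine-Tuning

At time $t$ there is a context $c_t$ and a library of trajectories $w^s_{t:\mathcal T}$, indexed by $s\in\mathcal S=\{1,\dots,N\}$, with entries of norm at most $W$. We take $N\ge2$. As in [1], the L2D module forecasts $\sum_sp_\theta(s|c_t)w^s_{t:\mathcal T}$. In terms of the *positions* $z_{t,s}=M_tw^s_{t:\mathcal T}$, this gives
$$y_t=\sum_sp_\theta(s|c_t)z_{t,s}.$$
The positions lie in the range of $U$, whose dimension is $\operatorname{rank}B$. We impose the affine model of [1] on the scenario weights.

**Assumption 1.** The set $\Theta$ is compact and convex, with diameter $D$. For each $c$, the distribution $p_\theta(\cdot|c)$ is affine in $\theta\in\Theta$, and $\|p_\theta(\cdot|c)-p_{\theta'}(\cdot|c)\|_1\le L\|\theta-\theta'\|$.

When window $t$ ends, it produces labels $b_{ij}\in\{0,1\}$, for $i\ne j$, such that
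$$b_{ij}+b_{ji}=1,\qquad b_{ij}=1\ \Rightarrow\ \|\zeta_t-z_{t,i}\|\le\|\zeta_t-z_{t,j}\|.\tag{2}$$
Contexts, libraries, disturbances and tie-breaking are arbitrary but fixed in advance. A *preference rule* chooses forecasts from the plant matrices, the contexts, the libraries and past labels. The state is used by MPC but is not passed to the rule, since it would reveal the disturbances.

Let $\bar J(\theta)$ be the expected cost of MPC when it is fed a single scenario drawn from $p_\theta(\cdot|c_t)$ at each step. If $p_\theta$ selects one scenario for each context, this is the benchmark $J(\theta)$ of [1].

**Definition 1.** Take $k=\lceil\log_{1/\rho}T\rceil$. A preference rule has *ratio* $\alpha$ if, uniformly over all sequences,
$$\mathbb EJ-J^\star\le\alpha\Big(\min_{\theta\in\Theta}\bar J(\theta)-J^\star\Big)+o(T).$$

This formulation departs from [1] in two ways. Labels measure distance after applying $M_t$, and the benchmark selects scenarios instead of blending them. Appendix B shows that if either change is undone, no finite ratio is possible in general.

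## III. DuelMPC

Labels do not determine the loss of any scenario, so we do not try to estimate it. We use the labels to bound how far the blend falls behind each scenario, in such a way that the bounds average to zero.

### A. Comparison Certificates

Fix one time step and drop its index. Let $p$ be a distribution on $\mathcal S$ and let $y=\sum_sp_sz_s$.

**Definition 2.** An *$\alpha$-certificate* for $p$ is a family $(h_s)_{s\in\mathcal S}$ of affine functions of the labels such that, for all $\zeta$ and $b$ satisfying (2),
$$\|\zeta-y\|^2-\alpha\|\zeta-z_s\|^2\le h_s(b)\quad\text{for all }s,\tag{3}$$
$$\sum_sp_sh_s(b)=0.\tag{4}$$
Its *size* is the maximum over $s$ of the sum of the absolute coefficients of $h_s$, including the constant term.

Call a library *non-obtuse* if $\langle z_j-z_s,z_l-z_s\rangle\ge0$ for all $s,j,l$.

**Lemma 2.** *Suppose $\|z_s\|\le\Gamma$ for all $s$. Every $p$ has a $5/2$-certificate of size at most $40\Gamma^2$. If the positions are non-obtuse or lie in a plane, every $p$ has a $2$-certificate of size at most $24\Gamma^2$.*

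Appendix A constructs these certificates. For a non-obtuse library, the construction is
$$h_s(b)=2\|z_s-y\|^2-2\sum_{j\ne s}p_j\,b_{js}\|z_j-z_s\|^2.\tag{5}$$
A scenario is charged for each defeat in proportion to its squared distance from the winner. It also earns a bonus for being far from the current blend.

### B. DuelMPC Framework

Because $h_s$ is affine, one label gives an unbiased estimate of it. Draw an unordered pair $\{i,j\}$ uniformly. Let $\hat h_s$ be the constant term of $h_s$ plus $\binom N2$ times its terms in $b_{ij}$ and $b_{ji}$. The fine-tuning loss is
$$L_t(\theta)=-\sum_sp_\theta(s|c_t)\,\hat h_{t,s},\tag{6}$$
where $\hat h_t$ is held fixed when differentiating. Gradients are taken within the affine hull of $\Theta$, and $L_t=0$ for $t<0$.

> **Algorithm 1: DuelMPC**
>
> Start from any $\theta_0\in\Theta$. For $t=0,\dots,T-1$:
> 1. Set $p_t=p_{\theta_t}(\cdot|c_t)$ and run MPC with the forecast $\sum_sp_t(s)w^s_{t:\mathcal T}$.
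> 2. Form the certificate $h_t$ for $p_t$ from Lemma 2. Request the label of one uniformly random pair for window $t$.
> 3. Receive the label of window $t-k+1$, if there is one, and set
> $$\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\eta\nabla L_{t-k+1}\big).$$

## IV. Theoretical Guarantee

**Theorem IV.1.** *Under Assumption 1, let $G=20LN^2\Gamma^2$ and $\eta=D/(G\sqrt{(2k-1)T})$. For every $\theta\in\Theta$, Algorithm 1 satisfies*
$$\mathbb EJ-J^\star\le\alpha\big(\bar J(\theta)-J^\star\big)+GD\sqrt{(2k-1)T}+18\Gamma^2T\rho^k\tag{7}$$
*with $\alpha=5/2$. If $\operatorname{rank}B\le2$, or if every library is non-obtuse, then using the $2$-certificates gives (7) with $\alpha=2$.*

*Proof.* Average (3) with weights $p_\theta(s|c_t)$ and subtract (4). This gives
$$\|\zeta_t-y_t\|^2-\alpha\sum_sp_\theta(s|c_t)\|\zeta_t-z_{t,s}\|^2\le\sum_s\big(p_\theta(s|c_t)-p_t(s)\big)h_{t,s}.$$
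Let $g_t=\nabla L_t$. The pair drawn for window $t$ is independent of $\theta_t$, so the right side equals $\mathbb E[\langle g_t,\theta_t-\theta\rangle\mid\theta_t]$. By Lemma 2, $|\hat h_{t,s}|\le20N^2\Gamma^2$, and therefore $\|g_t\|\le G$.

The rest is the analysis of projected gradient descent [16], with the delay handled as in [1]. Continue the recursion until $g_{T-1}$ has been applied. Projection is nonexpansive, so
$$2\eta\langle g_t,\theta_{t+k-1}-\theta\rangle\le\|\theta_{t+k-1}-\theta\|^2-\|\theta_{t+k}-\theta\|^2+\eta^2G^2 .$$
Also $\|\theta_t-\theta_{t+k-1}\|\le(k-1)\eta G$. Summing over $t$ yields
$$\sum_t\langle g_t,\theta_t-\theta\rangle\le\frac{D^2}{2\eta}+\Big(k-\frac12\Big)\eta G^2T=GD\sqrt{(2k-1)T}.$$
Finally, apply (1) to the algorithm and to the benchmark. This adds at most $5(1+\alpha)\Gamma^2T\rho^k\le18\Gamma^2T\rho^k$. ∎

With $k=\lceil\log_{1/\rho}T\rceil$, the additive terms in (7) are $O(\sqrt{T\log T})$. The multiplicative factor cannot be removed.

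**Theorem IV.2.** *Fix any plant and $\delta\in(0,1)$. There is $c_0>0$ such that the following holds for all large $k$, all $T$, and every preference rule, even one that reads all labels. For some instance with one context, two scenarios and $p_\theta=\theta$ ranging over the simplex,*
$$\mathbb EJ-J^\star\ge2c_0T,\qquad\min_\theta\bar J(\theta)-J^\star\le(1+\delta)^2c_0T.$$

The proof is in Appendix B. The benchmark there is a fixed scenario, so every preference rule also has linear regret in the sense of [1].

A designer who computes the labels can choose the distance as well. Call a label a *coordinate label* if it satisfies (2) for one coordinate of $\mathbb R^m$ selected by the rule.

**Corollary IV.1.** *The best ratio that can be guaranteed is exactly $2$ in each of the following settings:*

1. *one label per step, when $\operatorname{rank}B\le2$ or the libraries are non-obtuse;*
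2. *one coordinate label per step, for every plant;*
3. *all labels at every step, for every plant.*

The proof is in Appendix C.

## V. Comparison with Standard Fine-Tuning

We evaluate the usual objectives with one context, a fixed library and unlimited data. Thus $\zeta$ is a bounded random vector, and the *win rates* $\kappa_{ij}=\mathbb Eb_{ij}$ are known exactly. Set $\kappa_{ii}=1/2$. In view of (1), the ratio of a distribution $p$ in this section is
$$\frac{\mathbb E\|\zeta-\sum_sp_sz_s\|^2}{\min_s\mathbb E\|\zeta-z_s\|^2}.$$
Both lower bounds below use points on a line. By Appendix B, such instances occur in every plant.

### A. Direct Preference Optimization

With uniform pairs, a uniform reference and temperature $\beta>0$, DPO minimizes
$$-\sum_{i\ne j}\kappa_{ij}\log\sigma(\lambda_i-\lambda_j),\qquad\lambda_i=\beta\log p_i,$$
where $\sigma$ is the logistic function. The next result combines the Borda characterization in [6] with the type of example that makes Borda's metric distortion linear [10].

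**Proposition V.1.** *For every $N\ge3$ there is an instance on which DPO has ratio at least $N/4$ for all $\beta>0$.*

*Proof.* Take $z_1=0$ and $1=z_2<z_3<\dots<z_N<2$. Let $\zeta=1$ with probability $1/N$, and $\zeta=0$ otherwise. The win rates along the cycle $1\to2\to\dots\to N\to1$ are positive. Hence the loss is coercive in $\lambda$ modulo shifts, and a minimizer exists.

At a minimizer, $\sum_j\kappa_{ij}=\sum_j\sigma(\lambda_i-\lambda_j)$ for each $i$. Direct computation gives
$$\sum_{j\ne1}\kappa_{1j}=\sum_{j\ne2}\kappa_{2j}=N-2+1/N.$$
Since $x\mapsto\sum_j\sigma(x-\lambda_j)$ is strictly increasing, $p_1=p_2$. Thus $p_1\le1/2$, and the blend is at least $1/2$. Its cost is at least $\mathbb E(\zeta-1/2)^2=1/4$, whereas scenario 1 costs $1/N$. ∎

### B. The Best Objective Based on Win Rates

A *win-rate rule* maps the matrix $\kappa$ to a possibly random $p$, without seeing the positions. DPO is one example. Another is unregularized Nash learning, which returns a *maximal lottery*: a distribution $p$ with $\sum_ip_i\kappa_{ij}\ge1/2$ for all $j$.

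**Theorem V.1.** *Every maximal lottery has ratio at most $3+2\sqrt2$, in every dimension. No win-rate rule guarantees a smaller ratio for all $N$, even on a line.*

The proof is in Appendix D. On a line, the same pairwise data together with the positions give ratio $2$, by Theorem IV.1.

## VI. Conclusion

Training a scenario blend from comparisons costs a factor of two in excess control cost. For plants with at most two inputs, a single comparison per step suffices to reach that factor. The loss must use the positions of the scenarios: without them the best pairwise factor is $3+2\sqrt2$, and DPO has no constant factor at all.

One case is not settled. With one label of the form (2) per step, $\operatorname{rank}B\ge3$ and unrestricted libraries, we have shown only that the optimal ratio lies in $[2,5/2]$. We conjecture that it is $2$. Our online bound also retains the affine parametrization used in [1], and we have not optimized the dependence of its additive term on $N$.

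## References

[1] R. Wu, J. Ai, and T. Li, "InstructMPC: A human-LLM-in-the-loop framework for context-aware control," arXiv:2504.05946, 2025.

[2] R. Rafailov et al., "Direct preference optimization: Your language model is secretly a reward model," *NeurIPS*, 2023.

[3] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "The power of predictions in online control," *NeurIPS*, 2020.

[4] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "Competitive control with delayed imperfect information," *American Control Conference*, 2022.

[5] T. Li et al., "Robustness and consistency in linear quadratic control with untrusted predictions," *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

[6] A. Siththaranjan, C. Laidlaw, and D. Hadfield-Menell, "Distributional preference learning: Understanding and accounting for hidden context in RLHF," *ICLR*, 2024.

[7] R. Munos et al., "Nash learning from human feedback," *ICML*, 2024.

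[8] P. C. Fishburn, "Probabilistic social choice based on simple voting comparisons," *Review of Economic Studies*, 1984.

[9] P. Gölz, N. Haghtalab, and K. Yang, "Distortion of AI alignment: Does preference optimization optimize for preferences?" arXiv:2505.23749, 2025.

[10] E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl, and P. Skowron, "Approximating optimal social choice under metric preferences," *Artificial Intelligence*, 2018.

[11] A. Goel, A. K. Krishnaswamy, and K. Munagala, "Metric distortion of social choice rules: Lower bounds and fairness properties," *ACM EC*, 2017.

[12] M. Charikar, P. Ramakrishnan, K. Wang, and H. Wu, "Breaking the metric voting distortion barrier," arXiv:2306.17838, 2023.

[13] Z. Cai, F. Frank, J. Hastings, P. Ramakrishnan, K. Wang, and Q. Ye, "Stable voting rules on the edge of optimal metric distortion," arXiv:2609.08259, 2026.

[14] F. E. Kizilkaya, Y. H. Kalayci, D. Kempe, and E. Micha, "The percentile distortion of asymmetric maximal lotteries and the surprising equivalence to the Caccetta–Häggkvist conjecture," arXiv:2612.20914, 2026.

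[15] E. Anshelevich and W. Zhu, "Ordinal approximation for social choice, matching, and facility location problems given candidate positions," arXiv:1805.03103, 2018.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

## Appendix A: Proof of Lemma 2

Let
$$V=\sum_sp_s\|z_s-y\|^2=\sum_{i<j}p_ip_j\|z_i-z_j\|^2.$$
For a fixed $s$, write $\xi=\zeta-z_s$, $a=y-z_s$ and $d_j=z_j-z_s$. Then $a=\sum_{j\ne s}p_jd_j$, and
$$\|\zeta-y\|^2-\alpha\|\zeta-z_s\|^2=\|a\|^2-2\langle\xi,a\rangle-(\alpha-1)\|\xi\|^2.\tag{8}$$
For $\alpha=2$, this equals $2\|a\|^2-\|\xi+a\|^2$. Expanding $\|\xi+a-v\|^2\ge0$ therefore gives, for every vector $v$,
$$\|\zeta-y\|^2-2\|\zeta-z_s\|^2\le2\|a\|^2-2\langle\xi,v\rangle-\langle v,2a-v\rangle.\tag{9}$$
Note also that $z_s+d$ is at least as close to $\zeta$ as $z_s$ exactly when $2\langle\xi,d\rangle\ge\|d\|^2$.

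**Step 1: non-obtuse libraries.** Take $v=2\sum_{j\ne s}p_jb_{js}d_j$. By (2),
$$2\langle\xi,v\rangle\ge2\sum_{j\ne s}p_jb_{js}\|d_j\|^2.$$
Since the library is non-obtuse,
$$\langle v,2a-v\rangle=4\sum_{j,l\ne s}p_jp_l\,b_{js}(1-b_{ls})\langle d_j,d_l\rangle\ge0.$$
Thus (9) shows that the functions (5) satisfy (3). Using $b_{js}+b_{sj}=1$, we get $\sum_sp_sh_s=2V-2V=0$, which is (4). The size is at most $16\Gamma^2$.

**Step 2: an obtuse triangle.** Suppose a point $\pi$ is at least as close to $\zeta$ as $z_s$. Taking $v=\pi-z_s$ in (9) gives
$$\|\zeta-y\|^2-2\|\zeta-z_s\|^2\le2\langle y-z_s,\,y-\pi\rangle.\tag{10}$$
If one point $\pi$ works for all $s$, the right sides average to zero under $p$. It remains to find such a point that is affine in the labels.

Let the library be $z_1,z_2,z_3$, with $\langle z_1-z_3,z_2-z_3\rangle<0$. Put
$$\pi=z_3+b_{13}(z_1-z_3)+b_{23}(z_2-z_3).$$
With $f_i=\|\zeta-z_i\|^2$, expansion gives
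$$\begin{aligned}\|\zeta-\pi\|^2&=f_3+b_{13}(f_1-f_3)+b_{23}(f_2-f_3)+2b_{13}b_{23}\langle z_1-z_3,z_2-z_3\rangle\\&\le f_3+\min\{0,f_1-f_3\}+\min\{0,f_2-f_3\}\\&\le\min_if_i.\end{aligned}$$
Hence $h_s=2\langle y-z_s,y-\pi\rangle$ is a $2$-certificate of size at most $24\Gamma^2$.

By Steps 1 and 2, every distribution $q$ supported on at most three scenarios has a $2$-certificate on its support. Fix one for each such $q$ and call it $h^q$.

**Step 3: planar libraries.** Consider the polytope of distributions $q$ with $\sum_sq_sz_s=y$. It is defined by nonnegativity and at most three independent equations, so its vertices have support of size at most three. Write $p=\sum_r\gamma_rq^r$ as a convex combination of vertices. For $p_s>0$, set
$$h_s=\sum_{r:\,q^r_s>0}\frac{\gamma_rq^r_s}{p_s}\,h^{q^r}_s.$$
For $p_s=0$, set $h_s=2\|y-z_s\|^2$.

Every $q^r$ has the same blend $y$. So (3) follows by averaging in the first case, and from (9) with $v=0$ in the second. Moreover,
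$$\sum_sp_sh_s=\sum_r\gamma_r\sum_sq^r_sh_s^{q^r}=0.$$
The size is at most $24\Gamma^2$.

**Step 4: arbitrary libraries.** Fix $s$ and draw $j,l$ independently from $p$. Let $q$ be the empirical distribution of the triple $(s,j,l)$. Define
$$h_s=\tfrac32\,\mathbb E_{j,l}\,h^q_s+\tfrac13\big(\|a\|^2-V\big).$$
The blend of $q$ is $z_s+\tilde a$, where $\tilde a=(d_j+d_l)/3$. We have
$$\mathbb E\tilde a=\tfrac23a,\qquad\mathbb E\|\tilde a\|^2=\tfrac19\big(4\|a\|^2+2V\big).$$
By (3) and (8) for $q$, we have $h_s^q\ge\|\tilde a\|^2-2\langle\xi,\tilde a\rangle-\|\xi\|^2$. Taking expectations gives
$$h_s\ge\|a\|^2-2\langle\xi,a\rangle-\tfrac32\|\xi\|^2.$$
By (8), this is (3) with $\alpha=5/2$.

For (4), draw $s$ from $p$ as well. The triple is then exchangeable, so the conditional law of $s$ given $q$ is $q$. Thus $h^q_s$ has mean zero, by (4) for $q$. The term $\|y-z_s\|^2-V$ also has mean zero. Finally, the size is at most $36\Gamma^2+\frac43\Gamma^2\le40\Gamma^2$. ∎

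## Appendix B: Proof of Theorem IV.2

**Line instances.** Take real positions $\ell_s$ and outcomes $\omega_t$, all in $[-2,2]$, and set $\omega_T=0$. Choose $v$ with $Uv\ne0$, and define
$$w_t=P^{-1}\big(\omega_tv-\omega_{t+1}F^\top v\big),\qquad w^s_{t:\mathcal T}=(\ell_sP^{-1}v,0,\dots,0).$$
For small $v$, all entries have norm at most $W$. We have $z_{t,s}=\ell_sUv$, and telescoping gives $\zeta_t+e_t=\omega_tUv$. By Lemma 1,
$$J-J^\star=\sum_t\|\omega_tUv-y_t\|^2.\tag{11}$$

Suppose the outcomes for $t<T$ lie in a fixed finite set containing no midpoint of two distinct positions. Since $\|e_t\|\le\Gamma\rho^k$, for all large $k$ the labels are those obtained by comparing the distances $|\omega_t-\ell_s|$.

For a scalar plant with $A=0$, these are also the Euclidean trajectory labels of [1], because the scenarios differ only in their first entry. Our lower bounds therefore apply to that dataset unchanged.

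**The lower bound.** We adapt the two-candidate example of metric voting [10] to squared loss. Take positions $\pm1$ and let $c_0=\|Uv\|^2$. Draw a uniform sign $\chi$. Given $\chi$, let the $\omega_t$ be independent and uniform on $\{2\chi,-\delta\chi\}$.

The label of window $t$ is the sign of $\omega_t$. These signs are independent fair coins, jointly independent of $\chi$. The forecast $y_t$ depends only on earlier signs and private randomness, so it is independent of $\omega_t$.

Since $\mathbb E\omega_t=0$ and $\mathbb E\omega_t^2\ge2$, equation (11) gives $\mathbb E[J-J^\star]\ge2c_0T$. Some fixed realization of the sequence attains this bound. For every realization, the scenario at $\chi$ satisfies $|\omega_t-\chi|\le1+\delta$ at all times, so its excess cost is at most $(1+\delta)^2c_0T$. ∎

**Necessity of the formulation.** In each example below, two instances have identical labels. The benchmark has zero excess cost in both, but the two require different values of $y_t$. Every rule then has excess cost $\Omega(T)$ on one of them.

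- *Blends as benchmark.* Use line positions $0$ and $1$, with $\omega_t\equiv0.1$ or $\omega_t\equiv0.4$.
- *Euclidean labels.* Let $A=0$, $B=(1,0)^\top$, $Q=I$, $R=1$ and $W=3$. Take two scenarios whose first entries are $(0,0)$ and $(1,2)$ and whose other entries vanish. Let $w_t\equiv(0,0)$ or $w_t\equiv(1,0)$. The first scenario wins in both instances. Only the first coordinate affects the excess cost, so each instance has a perfect scenario.

## Appendix C: Proof of Corollary IV.1

The upper bound in item 1 is Theorem IV.1.

For item 2, apply Lemma 2 separately to each coordinate, where the positions lie on a line. Squared distances add over coordinates, so the sum of these certificates satisfies (3) and (4) with $\alpha=2$. Estimate the sum by drawing a coordinate uniformly and multiplying its estimate by $m$. The proof of Theorem IV.1 then applies with $G$ replaced by $mG$.

For item 3, we replace the disturbance by its nearest scenario, as is done for voters in [15]. A scenario with the most wins is nearest to $\zeta$. Let $\pi$ be its position. By (10), the numbers $h_s=2\langle y-z_s,y-\pi\rangle$ satisfy (3) and (4). They are observed exactly and bounded by $8\Gamma^2$, so the same proof applies.

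The lower bounds follow from Theorem IV.2, whose two-point library is non-obtuse. In that instance, for large $k$, each coordinate label either equals the ordinary label or is a tie that can be broken in a fixed way. ∎

## Appendix D: Proof of Theorem V.1

**Upper bound.** Let $p$ be a maximal lottery and fix any scenario $*$. Draw $S\sim p$ independently of $(\zeta,b)$, and put
$$r=\|\zeta-z_*\|,\qquad X=\|\zeta-z_S\|-r.$$
We claim that, for every $\tau\ge0$,
$$\Pr(X>\tau)\le\Pr(X\le0,\ 2r>\tau).\tag{12}$$
The proof refines the level-set argument of [12]. That argument gives (12) without the event $X\le0$, from which Minkowski's inequality yields only the ratio $9$.

Set $b_{ii}=1/2$. Let $I=\{i:\|z_i-z_*\|\le\tau\}$, let $O$ be its complement, and let $\mu=p(O)$. If $X>\tau$, every $i\in I$ is strictly closer to $\zeta$ than $S$, and in particular $S\in O$. So (12) is trivial when $\mu=0$.

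Assume $\mu>0$. Let $\nu=p(\cdot\mid I)$ if $\mu<1$, and let $\nu$ be the point mass at $*$ if $\mu=1$. Define
$$f=\sum_{i\in I,\ j\in O}\nu_i\frac{p_j}{\mu}b_{ij}.$$
We first check that $\mathbb Ef\le1/2$.

- If $\mu=1$, this is the defining inequality of $p$ against $*$.
- If $\mu<1$, note that $\sum_{i,j}p_ip_j\kappa_{ij}=1/2$ forces $\sum_ip_i\kappa_{ij}=1/2$ whenever $p_j>0$. Sum these equalities over $j\in O$ with weights $p_j$. The total is $\mu/2$, and the terms with $i\in O$ contribute $\mu^2/2$. Hence $\mathbb Ef=1/2$.

When $X>\tau$, all of $I$ beats $S$. Therefore
$$\Pr(X>\tau)\le\mu\,\mathbb Ef\le\mu/2.\tag{13}$$

Now let $g=\sum_ip_ib_{i*}$, so that $\mathbb Eg\ge1/2$. We always have $g\le\Pr(X\le0\mid\zeta,b)$.

Suppose $2r\le\tau$. Then every $j\in O$ has $\|\zeta-z_j\|>\tau-r\ge r$. Every $i$ with $b_{i*}>0$ therefore lies in $I$ and beats all of $O$, which gives $g\le(1-\mu)f$. Splitting $\mathbb Eg$ according to whether $2r\le\tau$, we obtain
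$$\tfrac12\le\tfrac12(1-\mu)+\Pr(X\le0,\ 2r>\tau).$$
Together with (13), this proves (12).

Integrating (12) against $2\tau\,d\tau$ gives
$$\mathbb E[X^2;X>0]\le4\,\mathbb E[r^2;X\le0].$$
Let $\alpha=3+2\sqrt2$, so that $4\alpha/(\alpha-1)=\alpha-1$. When $X>0$, use $(r+X)^2\le\alpha r^2+\frac{\alpha}{\alpha-1}X^2$. When $X\le0$, use $0\le r+X\le r$. Then
$$\mathbb E\|\zeta-z_S\|^2\le\alpha\,\mathbb E[r^2;X>0]+\Big(1+\frac{4\alpha}{\alpha-1}\Big)\mathbb E[r^2;X\le0]=\alpha\,\mathbb Er^2.$$
By Jensen's inequality, the blend $\sum_sp_sz_s$ costs no more than this.

**Lower bound.** As in [11], we hide the best scenario in a tournament of ties. Put one scenario $*$ at $0$ and the other $N-1$ at $1$, and break ties among the latter by a uniformly random order. Let $x=(\sqrt2-1)/2$, and let $\zeta$ be uniform on $\{\frac12+\delta,-x\}$ for a small $\delta>0$.

All win rates equal $1/2$, whichever index is $*$. We may therefore choose $*$ so that $\mathbb Ep_*\le1/N$. The cost $\varphi(y)=\mathbb E(\zeta-y)^2$ is convex, and it is increasing for $y\ge1/2$. The expected cost of the rule is thus at least $\varphi(1-1/N)$, while the best scenario costs at most $\varphi(0)$. As $N\to\infty$ and $\delta\to0$, the quotient tends to
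$$\frac{\frac14+(1+x)^2}{\frac14+x^2}=\frac{2+\sqrt2}{2-\sqrt2}=3+2\sqrt2.\qquad∎$$
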